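# Graph-Level Aggregation beyond Integer Norms: Sharp Recovery Rates

Claude

*Autonomous unpublished manuscript*

## Abstract

This work determines how many graph-level features are needed to recover a node signal approximately, up to permutations and phases. Koke and Kutyniok aggregate each scattering output through its $\ell^1,\dots,\ell^p$-norms, a choice they motivate by exact recovery on $n$ vertices when $p\ge n$. For every $p<n$ we show that the worst-case $\ell^2$-error on the unit ball is of order $\min\{1,n^{1/4}p^{-5/4}\}$. Approximate recovery therefore sets in at $p\asymp n^{1/5}$, and no other choice of integer orders lowers this threshold. Fractional orders lower it exponentially. A non-expansive aggregator built from $p$ norms has error of order $\min\{1,\log(n/p)/p\}$, and we prove that this is optimal among all continuous maps into $\mathbb R^p$ for $p\le n/2$. We also determine the numerical precision that integer orders require. Finally, we show that the obstruction persists through deep scattering networks on complete graphs.

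## 1 Introduction

Scattering networks [1] alternate fixed filters with pointwise non-linearities. Their graph versions [2, 3] return a collection of node signals. To compare different graphs, each of these signals has to be condensed into a few numbers that do not depend on the ordering of the vertices. In [4] this is done with statistical moments. In their general framework for graph scattering, Koke and Kutyniok [5, Section 5] use the first $p$ integer norms. They prove that this aggregation is non-expansive, and they observe that on $n$ unit-weight vertices it discards only order and phases once $p\ge n$. Their regression experiment uses $p=5$, a regime in which this observation says nothing.

The same power sums underlie the universality of Deep Sets [6]. A latent dimension of $n$ is necessary for injectivity and for the approximation of all continuous invariant functions [7, 8]; see [9] for recent extensions. Smooth sum-based embeddings also have no Lipschitz inverse [10], and their inverse Hölder behaviour deteriorates with $n$ [11].

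Quantitative results for few moments come from statistics. In [12], probability measures on $[-1,1]$ with $p$ common moments are shown to be $O(1/p)$-close in Wasserstein distance, which is sharp. Localized and Chebyshev versions of moment matching are used to estimate sorted distributions [13] and quantum spectra [14]. Finite spectra with equal low moments and different nuclear norms are constructed in [15].

The stability theory of scattering, however, measures errors relative to the $\ell^2$-norm. The energy of a unit signal may sit on one vertex, on all vertices, or on any scale in between. For such signals the estimate of [12] bounds the sorted $\ell^1$-distance by $O(n/p)$, which gives no information in $\ell^2$ when $p<n$. To our knowledge, neither the error of norm aggregation nor that of the best possible aggregation has been determined in this setting.

We determine both up to absolute constants. After fixing notation in Section 2, we give a recovery guarantee for equally spaced orders in Section 3. Section 4 shows that it is sharp for the aggregator of [5] and that no other integer orders do better. Section 5 identifies an optimal continuous aggregator, and Section 6 treats complete scattering architectures. For a small fixed error $\eta$ and large $n$, the results read as follows.

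| Aggregation | Order of the number of features needed |
|---|---|
| Norms of orders $2,4,6,\dots$ | $n^{1/3}\eta^{-2/3}$ |
| Norms of orders $1,2,3,\dots$, as in [5] | $n^{1/5}\eta^{-4/5}$ |
| Best choice of integer orders | $n^{1/5}\eta^{-4/5}$ |
| Norms with orders spaced by about $1/\log n$ | $\eta^{-1}\log n$ |
| Best continuous map | $\eta^{-1}\log n$ |

## 2 Graph-Level Feature Aggregation

Throughout, $c,C>0$ denote absolute constants that may change between occurrences, and $a\asymp b$ means $cb\le a\le Cb$. Logarithms are natural.

**Node-Signals:** As in [5], a vertex set $G$ carries weights $\mu_i\ge1$ with sum $\mu_G$, and $\|f\|_q=(\sum_i\mu_i|f_i|^q)^{1/q}$. Let $f^*$ be the non-increasing function on $(0,\infty)$ that takes each value $|f_i|$ on an interval of length $\mu_i$ and vanishes beyond $\mu_G$. We compare signals, possibly on different graphs, through
$$d(f,h):=\|f^*-h^*\|_{L^2(0,\infty)} .$$
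For unit weights this is the Euclidean distance between the sorted vectors $|f|$ and $|h|$.

**Aggregators:** The map of [5] is
$$N_p(f)=p^{-1/2}\big(\|f\|_1/\sqrt{\mu_G},\ \|f\|_2,\dots,\|f\|_p\big).$$
For an integer $M\ge1$ we also consider
$$A_{p,M}(f):=p^{-1/2}\big(\|f\|_{2+2j/M}\big)_{j=0}^{p-1}.$$
Since $\|f\|_q\le\|f\|_2$ for $q\ge2$, the map $A_{p,M}$ is non-expansive. Replacing $N_p$ by $A_{p,M}$ therefore preserves the stability bounds of [5] for signal and operator perturbations on a fixed vertex set.

**Ambiguity:** Let $\mathcal B_n=\{f\in[0,\infty)^n:\|f\|_2\le1\}$, with unit weights. The **ambiguity** of a map $A$ defined on $\mathcal B_n$ is
$$\mathcal E_n(A):=\sup\{d(f,h):\ f,h\in\mathcal B_n,\ A(f)=A(h)\}.$$
Every target that is $1$-Lipschitz for $d$ can be predicted from $A(f)$ with error at most $\mathcal E_n(A)/2$, by taking the midpoint of its range on each fibre. The targets $d(\cdot,h)$ show that no smaller error can be guaranteed. Newton's identities give $\mathcal E_n(N_p)=0$ for $p\ge n$.

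Our bounds are expressed through the rate
$$r_M(n,p):=\min\Big\{1,\ \frac Mp\Big(\frac np\Big)^{1/(2M)}\Big\}.$$

## 3 Recovery Guarantees

Our first result, proved in Appendix A, allows weighted vertices, different vertex sets and inexact features.

**Theorem 3.1.** *Let $M\ge1$ and $1\le p\le n$. Let $f\in\ell^2(G)$ and $h\in\ell^2(\widetilde G)$ have norm at most one, with $\mu_G,\mu_{\widetilde G}\le n$. Assume that $\big|\|f\|_q-\|h\|_q\big|\le\varepsilon$ for $q=2+2j/M$, $0\le j<p$. Then*
$$d(f,h)\le C\,r_M(n,p)+\big(8p^{1/M}\big)^{p/2}\sqrt\varepsilon .$$

For integer orders ($M=2$), the exponents have a simple explanation. A unit signal has fewer than $p$ entries above $p^{-1/2}$, and a polynomial of degree $O(p)$ can vanish at all of them. On the remaining interval $[0,p^{-1/2}]$, polynomials of this degree resolve distances $p^{-5/2}$ near the origin. This reaches the amplitude $n^{-1/2}$ of a flat signal when $p\asymp n^{1/5}$.

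Spending part of the degree on outliers is familiar from the analysis of conjugate gradients [16, 17]. Here the outliers must also be recovered, without a logarithmic loss. We achieve this with a polynomial partition of unity generated by a Markov chain.

Theorem 3.1 applies separately to each output of a scattering transform $\Phi_N$. Suppose that two inputs have the same features after aggregation by $A_{p,M}$, and that all graphs involved have total weight at most $n$. By rescaling, the squared $d$-distances between corresponding outputs then sum to at most $C\,r_M(n,p)^2\|\Phi_N(f)\|^2$.

## 4 Limits of Integer Orders

The next two results are proved in Appendix C, using signals constructed in Appendix B.

**Theorem 4.1.**

*(a) For all $1\le p<n$,*
$$\mathcal E_n(N_p)\asymp\min\{1,\ n^{1/4}p^{-5/4}\}.$$

*(b) For $p\le n/2$, the same lower bound holds for $f\mapsto(\|f\|_{q_1},\dots,\|f\|_{q_p})$, uniformly over all $q_1,\dots,q_p\in\mathbb N\cup\{\infty\}$.*

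Thus $\mathcal E_n(N_p)\to0$ as $n\to\infty$ if and only if $p/n^{1/5}\to\infty$. By part (b), neither max-pooling nor very high moments change this.

One might instead keep all integer norms at a moderate precision. This does not help either.

**Theorem 4.2.** *For $1\le p\le n-2$ there are $f,h\in\mathcal B_n$ with $N_p(f)=N_p(h)$ and $d(f,h)\ge c\min\{1,n^{1/4}p^{-5/4}\}$, such that*
$$\big|\|f\|_q-\|h\|_q\big|\le p^{-(p-1)/2}\qquad\text{for all }q\in[p+1,\infty].$$

Take $p\asymp n^{1/5}$ in Theorems 3.1 and 4.2. It follows that recovery from integer norms to a small fixed error requires $\Theta(n^{1/5}\log n)$ bits of precision per norm, however many norms are kept.

## 5 Optimal Aggregation

We now allow arbitrary continuous aggregators, including learned and sorting-based ones. Both results of this section are proved in Appendix D.

**Theorem 5.1.** *For $1\le p\le n/2$, every continuous map $A:\mathcal B_n\to\mathbb R^p$ satisfies*
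$$\mathcal E_n(A)\ge\frac14\min\Big\{1,\frac{\log(n/p)}{8p}\Big\}.$$

Hence no fixed number of continuous features resolves signals on graphs of all sizes. Norms of suitably spaced orders attain this bound.

**Theorem 5.2.** *For $1\le p\le n/2$ and $1\le M\le\lceil\log(n/p)\rceil$ we have $\mathcal E_n(A_{p,M})\asymp r_M(n,p)$. In particular, for $M=\lceil\log(n/p)\rceil$,*
$$\mathcal E_n(A_{p,M})\ \asymp\ \min\Big\{1,\frac{\log(n/p)}p\Big\}\ \asymp\inf_{A:\mathcal B_n\to\mathbb R^p\text{ continuous}}\mathcal E_n(A).$$

For fixed $M$ the threshold is $p\asymp n^{1/(2M+1)}$. The finer spacing also lowers the required precision. With $M=\lceil\log n\rceil$ and $p\asymp\eta^{-1}\log n\le n$, Theorem 3.1 gives error $\eta$ from $O(\eta^{-1}\log n)$ bits per norm.

The case $M=1$ can be read as a statement about the vector $(f_i^2)_i$. Consider two probability vectors of length $n\ge2p$ with equal Rényi entropies of orders $2,\dots,p$. The largest possible Hellinger distance between their sorted versions is of order $\min\{1,\sqrt{n/p^3}\}$.

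## 6 Composite Scattering Architectures

A scattering network aggregates exponentially many signals, so depth might compensate for a small $p$. We test this on the complete graph with unit weights. There every permutation is an automorphism, so for non-negative signals $d$ is exactly the distance up to graph symmetries.

As in the experiments of [5], we use the rescaled Laplacian $\mathscr L=\mathcal L/\lambda_{\max}(\mathcal L)$, modulus non-linearities and identity connecting operators. The depth-$N$ transform $\Psi_N$ collects the vectors
$$N_p\Big(\chi_t(\mathscr L)\,\big|g_{\gamma_{t-1}}(\mathscr L)\cdots|g_{\gamma_1}(\mathscr L)|f||\cdots\big|\Big),\qquad 1\le t\le N,$$
over all paths of filters $g_{\gamma_1},\dots,g_{\gamma_{t-1}}$. Here $\chi_t$ is the output generating function of layer $t$. The following is proved in Appendix E.

**Theorem 6.1.** *Assume that each filter and each output generating function $g$ is real and satisfies $g(1)=0$ or $|g(0)|\le|g(1)|$. If $k:=\lfloor n/(4N^2)\rfloor>p$, then on the complete graph with $n$ vertices*
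$$\mathcal E_n(\Psi_N)\ge\tfrac12\,\mathcal E_k(N_p)\ge c\min\Big\{1,\Big(\frac{n}{N^2p^5}\Big)^{1/4}\Big\}.$$

The assumption holds for every real filter with $g(0)=0$, and for all functions in Architectures I and II of [5]. With $p$ fixed, both architectures therefore confuse signals at constant distance even at depths of order $\sqrt n$.

## 7 Discussion

For approximate recovery, the condition $p\ge n$ of [5] can be relaxed to $p\gg n^{1/5}$ and no further. The polynomial dependence on $n$ comes from using integer orders. Refining their spacing keeps the aggregator non-expansive and makes it optimal, up to a constant, among all continuous maps.

These are worst-case statements with unoptimized constants, so they do not predict performance on small molecular graphs. We have not addressed the computational cost of recovery. We also do not claim that the dependence on $N$ in Theorem 6.1 is sharp.

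## Appendix A: Proof of Theorem 3.1

We smooth the distribution of the values of a signal in such a way that the result depends only on the given norms.

**Rearrangements of Measures:** Let $\alpha,\beta$ be positive measures on $(0,\infty)$ with finite second moments and possibly infinite mass. Put
$$\alpha^*(x)=\inf\{t>0:\alpha((t,\infty))\le x\},\qquad W(\alpha,\beta)=\|\alpha^*-\beta^*\|_{L^2}.$$
This is a transport distance with a reservoir of mass at the origin, in the spirit of [18]. The layer-cake formula gives
$$W^2(\alpha,\beta)=\int t^2\,d(\alpha+\beta)-2\int_0^\infty\!\!\int_0^\infty\min\{\alpha((s,\infty)),\beta((t,\infty))\}\,ds\,dt .$$
The minimum is positively homogeneous and superadditive. Hence, for $w_i\ge0$,
$$W^2\Big(\sum_i w_i\alpha_i,\sum_i w_i\beta_i\Big)\le\sum_i w_iW^2(\alpha_i,\beta_i).\tag{1}$$
Splitting off the common part $\alpha\wedge\beta$ in (1) gives
$$W^2(\alpha,\beta)\le\int t^2\,d|\alpha-\beta| .\tag{2}$$

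We first smooth a single atom, using Jackson's classical kernel. Let $T_j$ denote the Chebyshev polynomials.

**Lemma A.1.** *Let $m\ge1$ and $0<z\le1$. There are signed measures $\lambda_{z,0},\dots,\lambda_{z,m}$ on $(0,1]$, each of total variation at most $2$, with the following property. For $0<u\le z$,*
$$\nu_{z,u}:=\sum_{j=0}^mT_j(1-2u/z)\,\lambda_{z,j}$$
*is a probability measure, and $\kappa_{z,u}(dt):=u^Mt^{-2}\nu_{z,u}(dt)$ satisfies*
$$W^2(\delta_{u^{M/2}},\kappa_{z,u})\le C\,\frac{M^2}{m^2}\,z\,u^{M-1}.$$

*Proof.* Let $r=\lfloor m/2\rfloor+1$, and let $\xi\in[-\pi/2,\pi/2]$ have density $J$ proportional to $(\sin r\xi/\sin\xi)^4$. Then $J(\xi)\le C\min\{r,r^{-3}\xi^{-4}\}$, so $\mathbb E\xi^2\le C/m^2$. Moreover,
$$J(\xi)=\frac1\pi\Big(1+2\sum_{j=1}^mc_j\cos2j\xi\Big),\qquad|c_j|\le1 .$$

Write $u=z\sin^2\theta$ with $\theta\in(0,\pi/2]$, and define $\phi\in[0,\pi/2]$ by $\sin\phi=|\sin(\theta+\xi)|$. Its density is
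$$J(\phi-\theta)+J(\phi+\theta)=\frac2\pi\Big(1+2\sum_{j=1}^mc_j\cos2j\theta\,\cos2j\phi\Big).$$
Let $\nu_{z,u}$ be the law of $X=z^{M/2}\sin^M\phi$. Since $\cos2j\theta=T_j(1-2u/z)$, this law has the stated form.

Put
$$s=u^{M/2},\qquad V=\frac sX,\qquad \zeta=\frac{\sin(\theta+\xi)}{\sin\theta}-1,\qquad \tau=\frac{M^2\,\mathbb E\xi^2}{\sin^2\theta}.$$
The event $E=\{|\xi|\le\sin\theta/(4M)\}$ has probability at least $1-16\tau$. On $E$ we have $|\zeta|\le|\xi|/\sin\theta\le1/(4M)$ and $V=(1+\zeta)^{-M}$. Convexity and Taylor's theorem therefore give, on $E$,
$$V\ge1-M\zeta,\qquad V^2\le1-2M\zeta+10M^2\zeta^2 .$$
For the second inequality we used $M(2M+1)(1-\frac1{4M})^{-2M-2}\le3M^2(4/3)^4$.

By the symmetry of $\xi$, the quantity $\mathbb E[\zeta1_E]=\mathbb E[(\cos\xi-1)1_E]$ lies in $[-\frac12\mathbb E\xi^2,0]$. Hence
$$\mathbb E[V1_E]\ge1-16\tau,\qquad\mathbb E[V^21_E]\le1+11\tau .$$
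The measure $\kappa'=\mathbb E[V^21_E\,\delta_X]/(1+11\tau)$ thus has mass at most one, and it is dominated by $\kappa_{z,u}=\mathbb E[V^2\delta_X]$. Consequently
$$\int_0^1\kappa_{z,u}^*\ge\int t\,d\kappa'=\frac{s\,\mathbb E[V1_E]}{1+11\tau}\ge s(1-27\tau).$$
The second moment of $\kappa_{z,u}$ is $s^2$, so
$$W^2(\delta_s,\kappa_{z,u})=2s^2-2s\int_0^1\kappa^*_{z,u}\le54\,\tau s^2 .$$
Since $\tau\le CM^2z/(m^2u)$, the claim follows. ∎

Next we distribute each atom over smoothing intervals $[0,z]$ adapted to its size. For a polynomial $Q$, let $|Q|_1$ be the sum of the absolute values of its coefficients. This norm is submultiplicative.

**Lemma A.2.** *Let $m\ge2$ and $0<a\le1$. Let $Z\subset(0,1]$ be a set with $l<m$ elements above $a$. Denote these by $z_1>\dots>z_l$, and put $z_{l+1}=a$. There are polynomials $\pi_1,\dots,\pi_{l+1}$ of degree at most $2m$, with $\sum_k|\pi_k|_1\le(3/a)^{2m}$, such that for every $u\in Z$:*

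1. *$(\pi_k(u))_k$ is a probability vector supported on $\{k:u\le z_k\}$;*
2. *$\sum_k\pi_k(u)z_k\le8u+a$.*

*Proof.* Let $B(u)$ be the square matrix of size $l+1$ with entries
$$B_{kk}=u/z_k,\quad B_{k,k+1}=1-u/z_k\quad(k\le l),\qquad B_{l+1,l+1}=1,$$
and all other entries zero. Set $\pi_k(u)=(B(u)^{2m})_{1k}$. In each row of $B$ the norms $|\cdot|_1$ sum to at most $3/a$, which gives the coefficient bound.

Fix $u\in Z$, and let $k(u)$ be the largest $k$ with $u\le z_k$. Either $u=z_{k(u)}$ or $k(u)=l+1$. In both cases $B(u)$ restricts to a stochastic matrix on $\{1,\dots,k(u)\}$, and the state $k(u)$ is absorbing. Thus $\pi(u)$ is the law of the state $I$ of a Markov chain after $2m$ steps from state $1$. This proves the first property.

Let $Y=z_I1_{\{I\le l\}}$ and $t\ge4u$. A trajectory with $Y\ge t$ advances fewer than $m$ times. It therefore stays in place at least $m$ times, each time with probability at most $u/t$. There are at most $4^m$ trajectories, so $\mathbb P(Y\ge t)\le(4u/t)^m$. Hence
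$$\mathbb EY\le4u+\frac{4u}{m-1}\le8u,$$
and $\mathbb Ez_I\le8u+a$. ∎

*Proof of Theorem 3.1.* We always have $d(f,h)\le2$. We may therefore assume $p\ge7$ and disregard the minimum with $1$ in $r_M$. Set
$$m=\lfloor(p-1)/3\rfloor\ge\max\{2,p/5\},\qquad a=(2/m)^{1/M}.$$
Discard the vertices at which the respective signal vanishes, and let $Z$ consist of all numbers $|f_i|^{2/M}$ and $|h_i|^{2/M}$. Since $\mu_i\ge1$, each signal has fewer than $m/2$ entries of squared modulus above $2/m$. So Lemma A.2 applies.

With $u_i=|f_i|^{2/M}$, define
$$\alpha_f=\sum_i\mu_i\delta_{|f_i|},\qquad\widehat\alpha_f=\sum_i\mu_i\sum_{k:\,u_i\le z_k}\pi_k(u_i)\,\kappa_{z_k,u_i},$$
and define $\alpha_h,\widehat\alpha_h$ in the same way. Then $d(f,h)=W(\alpha_f,\alpha_h)$. Inequality (1), the two lemmas and Hölder's inequality give
$$W^2(\alpha_f,\widehat\alpha_f)\le C\frac{M^2}{m^2}\sum_i\mu_iu_i^{M-1}(8u_i+a)\le C\frac{M^2}{m^2}\big(8+an^{1/M}\big)\le C\frac{M^2}{p^2}\Big(\frac np\Big)^{1/M}.\tag{3}$$
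The same bound holds for $h$.

It remains to compare the smoothed measures. Expand in powers of $u$:
$$\sum_k\pi_k(u)\sum_{j=0}^mT_j(1-2u/z_k)\lambda_{z_k,j}=\sum_{j=0}^{3m}u^j\Lambda_j .$$
The signed measures $\Lambda_j$ are common to both signals. With $q_j=2+2j/M$ we obtain
$$t^2\,\widehat\alpha_f(dt)=\sum_{j=0}^{3m}\|f\|_{q_j}^{q_j}\,\Lambda_j(dt),$$
and likewise for $h$. Since $3m<p$, only the given orders occur.

The Chebyshev recurrence yields $|T_j(1-2u/z_k)|_1\le(7/a)^j$. Using $1/a\le p^{1/M}$, the total variations therefore satisfy
$$\sum_j\|\Lambda_j\|\le(3/a)^{2m}\cdot2\sum_{j=0}^m(7/a)^j\le3(4/a)^{3m}\le(4p^{1/M})^p .$$
All norms of $f$ and $h$ involved are at most one, so
$$\big|\|f\|_{q_j}^{q_j}-\|h\|_{q_j}^{q_j}\big|\le q_j\varepsilon\le2p\varepsilon\le2^p\varepsilon .$$
By (2), $W^2(\widehat\alpha_f,\widehat\alpha_h)\le(8p^{1/M})^p\varepsilon$. Combining this with (3) through the triangle inequality proves the theorem. ∎

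## Appendix B: Construction of Indistinguishable Signals

We encode non-negative vectors $x,y$ of equal length by the measure $\sigma=\sum_i(\delta_{x_i^{2/M}}-\delta_{y_i^{2/M}})$ and its **tail function** $D(u)=\sigma((u,\infty))$. Sorting both vectors and applying the layer-cake formula and the Cauchy–Schwarz inequality gives
$$\int_0^\infty|D|\,d(u^M)=\sum_i|x_i^2-y_i^2|\le d(x,y)\,(\|x\|_2+\|y\|_2).\tag{4}$$

As in [12], we start from an alternating measure on Chebyshev nodes. Let $\theta_k=k\pi/(2L)$ and $u_k=\sin^2\theta_k$. Then
$$\sum_{k=0}^L{}''\,(-1)^kQ(u_k)=0\qquad\text{for all polynomials $Q$ with }\deg Q<L,\tag{5}$$
where the double prime halves the first and last terms. This is the discrete orthogonality of the functions $T_j(1-2u_k)=\cos(jk\pi/L)$.

We will reweight this measure and then make its weights integers without changing its moments. (In [15], a related rounding problem is solved with auxiliary control points.) Our tool is a classical fact from the Markov moment problem [19], whose short proof we include.

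**Lemma B.1.** *Let $\mathcal Q\subset\mathbb N$ be finite and let $\psi_0:[0,R]\to[-1,2]$ be measurable. There is a step function $\psi$ with values in $\{-1,2\}$ and at most $|\mathcal Q|$ jumps in $(0,R)$, such that $\int_0^R(\psi-\psi_0)u^{q-1}du=0$ for all $q\in\mathcal Q$.*

*Proof.* Pick $q_0\in\mathbb N\setminus\mathcal Q$. As $\psi$ ranges over measurable functions with values in $[-1,2]$, the vectors $(\int_0^R\psi u^{q-1}du)_{q\in\mathcal Q\cup\{q_0\}}$ form a convex set. This set is compact by weak-$*$ compactness.

Among the functions whose $\mathcal Q$-coordinates agree with those of $\psi_0$, choose $\psi$ with the largest $q_0$-coordinate. Its vector is a boundary point. A supporting hyperplane provides a non-zero polynomial $Q$ with at most $|\mathcal Q|+1$ terms, such that $\psi$ maximizes $\int Q\psi$ among all functions with values in $[-1,2]$. Thus, almost everywhere, $\psi=2$ where $Q>0$ and $\psi=-1$ where $Q<0$. By Descartes' rule of signs, $Q$ has at most $|\mathcal Q|$ positive zeros. ∎

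**Proposition B.2.** *Let $M,P,\ell$ be positive integers with $\ell\ge128$ and $M\ell\le P$. Let $\mathcal Q=\{1,\dots,P\}$. If $M=2$, the set $\mathcal Q$ may also contain up to $P$ further positive integers. Then there are vectors $x,y$ of common length at most $20(2\ell^2)^MP$, with entries in $[0,C]$, such that*
$$\sum_ix_i^{2q/M}=\sum_iy_i^{2q/M}\ \ (q\in\mathcal Q),\qquad\|x\|_2,\|y\|_2\le C\sqrt P,\qquad d(x,y)\ge\frac{cM\ell}{\sqrt P}.$$

*Proof.* **Step 1: Real weights.** Put $K=\lceil3P/\ell\rceil\ge3M$ and $L=\ell K\in[3P,4P]$. The formula
$$F(\sin^2\theta)=\Big(\frac{\sin\ell\theta}{\sin\theta}\Big)^{2M+2}$$
defines a polynomial $F$ of degree $(M+1)(\ell-1)<2P$. For $H>0$ let
$$\sigma=H\sum_{k=0}^L{}''\,(-1)^kF(u_k)\,\delta_{u_k}.$$
By (5), $\sigma$ annihilates all polynomials of degree at most $P$. In particular, its tail function $D$ vanishes outside $[0,1)$.

Write $w_k=|\sigma|(\{u_k\})$ and $e_k=w_ku_k^M$, and choose $H$ so that $\sum_{k=1}^{2K}e_k=P$. We claim that
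$$\sum_ke_k\le5P,\qquad\sum_kw_k\le20(2\ell^2)^MP,\qquad\int_0^1|D|\,d(u^M)\ge\frac{M\ell}{32}.\tag{6}$$

The sequence $b_k=\sin^{2M+2}(k\pi/(2K))$ has period $2K$. For $k\ge1$ we have $e_k\le Hb_k/\sin^2\theta_k$, with equality if $k<L$. Using $k/L\le\sin\theta_k\le\pi k/(2L)$, we get
$$\sum_ke_k\le HL^2\sum_{k=1}^{2K}\sum_{j\ge0}\frac{b_k}{(k+2Kj)^2}\le\frac{\pi^2}6HL^2\sum_{k=1}^{2K}\frac{b_k}{k^2}\le\frac{\pi^4}{24}P .$$
This is the first bound in (6).

Next, $F(u_k)\le\ell^{2M+2}\min\{1,K/k\}^{2M+2}$, so $\sum_kw_k\le2HK\ell^{2M+2}$. At least $K/2$ indices satisfy $K/2\le k\le K$, and each of them has $e_k\ge H2^{-M-1}(2\ell/\pi)^2$. Thus $P\ge HK\ell^22^{-M}/10$, and the second bound follows.

For $2\le k\le2K+1$ we have $\theta_k\le\pi/4$, and hence
$$\log\frac{\sin\theta_k}{\sin\theta_{k-1}}\ge\frac\pi{2L}\cot\theta_k\ge\frac\pi{4k}\ge\frac1{4K}.$$
So for $1\le k\le2K$, both $u_k^M-u_{k-1}^M$ and $u_{k+1}^M-u_k^M$ are at least
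$$(1-e^{-M/(2K)})\,u_k^M\ge\frac{M}{4K}\,u_k^M .$$
The values of $|D|$ on the two intervals adjacent to $u_k$ sum to at least $w_k$. Each interval is adjacent to two nodes, so
$$2\int_0^1|D|\,d(u^M)\ge\frac M{4K}\sum_{k=1}^{2K}e_k=\frac{MP}{4K}\ge\frac{M\ell}{16}.$$
This completes the proof of (6).

**Step 2: Additional orders.** We find $R\ge1$ and a function $\varphi:[0,R]\to[-1,1]$ with
$$\int_0^R(D-\varphi)\,u^{q-1}du=0\qquad(q\in\mathcal Q).\tag{7}$$
Let $\gamma_q=\int_0^1Du^{q-1}du=q^{-1}\int u^qd\sigma$. Then $\gamma_q=0$ for $q\le P$, and $|\gamma_q|\le5$ for $q>P$ by (6). If $\mathcal Q=\{1,\dots,P\}$, we take $R=1$ and $\varphi=0$.

Otherwise $M=2$, and we build biorthogonal functions from Blaschke products, a standard device for exponential moment problems (cf. [20]). For $q\in\mathcal Q$ with $q>P$, put
$$G_q(z)=\frac{(q+1)^2}{(z+1)^2}\prod_{q'\in\mathcal Q\setminus\{q\}}\frac{(z-q')(q+q')}{(z+q')(q-q')} .$$
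This real rational function has its poles in the left half-plane and decays quadratically. It is therefore the Laplace transform of the real function $t\mapsto\frac1{2\pi}\int G_q(iy)e^{iyt}dy$. Substituting $u=e^{-t}$ gives a function $\varphi_q$ on $(0,1]$ with
$$\int_0^1\varphi_q\,u^{q'-1}du=G_q(q')=\delta_{qq'}\qquad(q'\in\mathcal Q).$$
The product has fewer than $2q$ factors, and each value of $|q-q'|$ occurs at most twice. Since $|iy-q'|=|iy+q'|$, we obtain
$$\|\varphi_q\|_\infty\le\frac{(q+1)^2}2\prod_{q'\ne q}\Big(1+\frac{2q}{|q-q'|}\Big)\le4^q\binom{3q}q^2\le256^q .$$
Take $R=1536$ and
$$\varphi(u)=\sum_{q\in\mathcal Q,\ q>P}\gamma_qR^{-q}\varphi_q(u/R).$$
Then (7) holds, and $|\varphi|\le5\sum_{q\ge1}6^{-q}=1$. In both cases $R^M\le C$.

**Step 3: Integer weights.** Apply Lemma B.1 to $\psi_0=D-\lfloor D\rfloor-\varphi$, and take $\psi$ right-continuous. Define $\widetilde D=\lfloor D\rfloor+\psi$ on $[0,R)$ and $\widetilde D=0$ elsewhere. This is an integer-valued step function with $|\widetilde D-D|\le2$. By (7), it is orthogonal to $u^{q-1}$ for all $q\in\mathcal Q$.

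Hence $\widetilde D$ is the tail function of a measure $\widetilde\sigma$ on $[0,R]$ with integer weights, total mass zero and $\int u^qd\widetilde\sigma=0$ for $q\in\mathcal Q$. Counting the jumps of $\psi$ and of $D-\lfloor D\rfloor$ gives
$$\|\widetilde\sigma-\sigma\|\le3(|\mathcal Q|+2)+L+1\le17P .$$

Let $x$ and $y$ list the $(M/2)$-th powers of the locations of the positive and negative atoms of $\widetilde\sigma$, with multiplicity. Their power sums agree as required, and their entries are at most $R^{M/2}\le C$. By (6), their common length $\|\widetilde\sigma\|/2$ is at most $20(2\ell^2)^MP$, and
$$\|x\|_2^2+\|y\|_2^2=\int u^Md|\widetilde\sigma|\le5P+17PR^M\le CP .$$
Finally,
$$\int_0^1|\widetilde D|\,d(u^M)\ge\frac{M\ell}{32}-2\ge\frac{M\ell}{64},$$
so (4) gives the bound on $d(x,y)$. ∎

**Corollary B.3.** *Let $p\le P\le2p$, and let $M$ and $\mathcal Q$ be as in Proposition B.2. At least one of the following holds.*

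1. *There are $x,y$ of common length at most $n/2$, with the entry bounds, norm bounds and power sums of Proposition B.2, such that $d(x,y)\ge c\sqrt p\;r_M(n,p)$.*
2. *$r_M(n,p)\le CM/p$.*

*Proof.* Let $\ell_*=\min\{P/M,\ 2^{-1/2}(n/(40P))^{1/(2M)}\}$. Then $M\ell_*/P\asymp r_M(n,p)$. If $\ell_*\ge128$, Proposition B.2 with $\ell=\lfloor\ell_*\rfloor$ gives the first alternative. Otherwise the second holds. ∎

## Appendix C: Proofs of Theorems 4.1 and 4.2

Throughout this appendix $M=2$ and $P=p$. Note that $r_2(n,p)\asymp\min\{1,n^{1/4}p^{-5/4}\}$.

*Proof of Theorem 4.1(a).* The upper bound is trivial for $p=1$. For $p\ge2$ it is Theorem 3.1, applied to the $p-1$ orders $2,\dots,p$ with $\varepsilon=0$.

For the lower bound, apply Corollary B.3 with $\mathcal Q=\{1,\dots,p\}$. The first alternative provides vectors $x,y$ directly.

In the second alternative we have $r_2(n,p)\le C/p$. Take $L=p+1$ and $\sigma=2\sum''_k(-1)^k\delta_{u_k}$. This measure has integer weights, and its tail function has modulus one on $[0,1)$. By (5) and (4), it encodes $x,y\in[0,1]^{p+1}$ with equal power sums of orders $1,\dots,p$ and $d(x,y)\ge1/(2\sqrt{p+1})$.

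In either case, after dividing by an absolute constant, we have vectors of length at most $\max\{n/2,p+1\}$ with equal power sums of orders $1,\dots,p$ and
$$0\le x_i,y_i\le1,\qquad\|x\|_2,\|y\|_2\le\sqrt p,\qquad d(x,y)\ge c\sqrt p\;r_2(n,p).\tag{8}$$
Dividing by $\sqrt p$ and padding with zeros proves the claim. ∎

*Proof of Theorem 4.2.* Since $p\le n-2$, the vectors in (8) leave room for one more entry. Put
$$f=\frac{(\sqrt p,x,0,\dots,0)}{\sqrt{2p}},\qquad h=\frac{(\sqrt p,y,0,\dots,0)}{\sqrt{2p}}.\tag{9}$$
Then $f,h\in\mathcal B_n$ and $N_p(f)=N_p(h)$. The common entry is the largest in both vectors. Hence $\|f\|_\infty=\|h\|_\infty$ and $d(f,h)=d(x,y)/\sqrt{2p}$.

For finite $q\ge p+1$ we have $\|x\|_q^q,\|y\|_q^q\le p$. So both $\sqrt2\|f\|_q$ and $\sqrt2\|h\|_q$ lie in $[1,1+p^{1-q/2}]$, an interval of length at most $p^{-(p-1)/2}$. ∎

*Proof of Theorem 4.1(b).* Let $\mathcal Q$ consist of $1,\dots,p$ and the finite orders among $q_1,\dots,q_p$. In the first alternative of Corollary B.3, rescale as in (8) and use the signals (9). They agree in all prescribed norms, including a possible maximum norm.

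In the second alternative, $r_2(n,p)\le C/p$. The claim then follows from Theorem 5.1, which is proved independently below. ∎

## Appendix D: Proofs of Theorems 5.1 and 5.2

The Borsuk–Ulam theorem is a standard source of lower bounds for continuous encoders [21, 8, 9]. We apply it to signals whose energy is spread evenly over geometrically spaced amplitudes.

*Proof of Theorem 5.1.* Let $r=\lfloor n/(2p)\rfloor\ge1$ and $\beta=\min\{1,\log(r+1)/(4p)\}$. For $0\le k<2p$ put $n_k=\lfloor e^{2\beta k}\rfloor$. Then $n_k\le r$ and $n_ke^{-2\beta k}\in[\frac12,1]$.

Choose consecutive blocks of vertices of sizes $n_0,\dots,n_{2p-1}$. For $w\in[-1,1]^{2p}$, let $f_w$ equal
$$\frac3{4\sqrt{2p}}\,e^{-\beta k}\Big(1+\frac{\beta w_k}3\Big)$$
on block $k$, and let it vanish on the remaining vertices. Then $f_w\in\mathcal B_n$. Moreover $f_w$ is non-increasing, because $(1+\beta/3)/(1-\beta/3)\le1+\beta\le e^\beta$.

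Identify the sphere $S^p$ with the real polynomials $Q$ of degree at most $p$ whose coefficient vector has norm one. At least $p$ of the values $Q(0),\dots,Q(2p-1)$ are non-zero. By compactness there is $\omega>0$ such that, for every $Q\in S^p$, at least $p$ of them have modulus at least $\omega$. Let $w_k(Q)$ be $Q(k)/\omega$ clipped to $[-1,1]$. The map $Q\mapsto w(Q)$ is continuous and odd, and at least $p$ coordinates of $w(Q)$ equal $\pm1$.

The Borsuk–Ulam theorem provides $w=w(Q)$ with $A(f_w)=A(f_{-w})$. Both signals are sorted, so
$$d(f_w,f_{-w})\ge\frac3{4\sqrt{2p}}\cdot\frac{2\beta}3\sqrt{\frac p2}=\frac\beta4 .$$
Finally, $(r+1)^2\ge2(r+1)>n/p$, so $\log(r+1)\ge\frac12\log(n/p)$. ∎

*Proof of Theorem 5.2.* The upper bound is Theorem 3.1.

If $M\le p$, apply Corollary B.3 with $P=2p$ and $\mathcal Q=\{1,\dots,P\}$. This set contains $M,\dots,M+p-1$. The first alternative therefore gives the lower bound, after dividing by $C\sqrt p$ and padding with zeros.

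If the second alternative holds, or if $M>p$, then $r_M(n,p)\le C\min\{1,M/p\}$. Since $M\le3\log(n/p)$, the lower bound follows from Theorem 5.1.

For $M=\lceil\log(n/p)\rceil$ we have $1\le(n/p)^{1/(2M)}\le\sqrt e$. Together with Theorem 5.1, this gives the last assertion. ∎

## Appendix E: Proof of Theorem 6.1

Let $x,y\in\mathcal B_k$ satisfy $N_p(x)=N_p(y)$. Fix a set $S$ of $k$ vertices and put $s=1/(2\sqrt k)$. Define $f=x/2+s$ and $h=y/2+s$ on $S$, and let both vanish elsewhere. Then $f,h\in\mathcal B_n$ and $d(f,h)=d(x,y)/2$. Moreover,
$$\sum_{i\in S}Q(f_i)=\sum_{i\in S}Q(h_i)\qquad\text{whenever }\deg Q\le p .\tag{10}$$
The common mean $\bar f$ of the two signals satisfies $\bar f\le2ks/n\le s/(2N^2)$.

Apply the same $t\le N$ operations of the form $v\mapsto|g(\mathscr L)v|$ to $f$ and to $h$. We claim that the results are either one and the same constant vector, or of the form
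$$a\big((f-b)1_S+b'1_{S^c}\big),\qquad a\big((h-b)1_S+b'1_{S^c}\big),$$
with common parameters $a>0$, $0\le b\le2t^2\bar f$ and $0\le b'\le2t\bar f$.

The claim holds for $t=0$, and equal constant vectors remain equal and constant. So consider the second form with $t<N$. The two bracketed vectors are non-negative and have a common mean $\nu\in[0,\bar f+b']$. On the complete graph, $\mathscr L=I-\Pi$, where $\Pi$ is the orthogonal projection onto constants.

If $g(1)=0$, then $g(\mathscr L)=g(0)\Pi$, and the next signals are the same constant vector. Otherwise $g(\mathscr L)=g(1)(I-\tau\Pi)$ with $\tau=1-g(0)/g(1)\in[0,2]$. In this case
$$b+\tau\nu\le2(t+1)^2\bar f\le s,\qquad|b'-\tau\nu|\le b'+2\bar f .$$
Since $f,h\ge s$ on $S$, the first inequality shows that $I-\tau\Pi$ creates no negative entry on $S$. The claim thus holds for $t+1$, with parameters $a|g(1)|$, $b+\tau\nu$ and $|b'-\tau\nu|$.

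The modulus of every network output arises from at most $N$ such operations. By the claim and (10), corresponding outputs have equal norms of orders $1,\dots,p$. Hence $\Psi_N(f)=\Psi_N(h)$. Taking the supremum over $x,y$ proves the first inequality of the theorem, and Theorem 4.1(a) gives the second. ∎
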